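# Nearly Optimal Comparison Based Search with Weak Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak comparison oracle tells which of two objects is closer to a hidden target, but may abstain when the two distances are within a factor $\alpha$. Kazemi, Chen, Dasgupta and Karbasi showed that a target drawn from a demand $\mu$ with doubling constant $c$ can be found with $\mathrm{poly}(c)(1+H(\mu))$ such queries. The right degree of the polynomial was unknown, even for an oracle that never abstains.

We give a deterministic algorithm that finds every target $t$ with $\tilde O(c^{\kappa(\alpha)}\log(1/\mu(t)))$ queries, where $\tilde O$ hides powers of $\log c$. We prove that the exponent is optimal for every $\alpha\ge1$. It equals $2$ for $\alpha\le3$, is a rotation number for $3<\alpha<7/2$, and equals $\max\{3,\lceil\log_2\alpha\rceil\}$ thereafter. For $\alpha\notin(3,4]$ it is also optimal on average over the demand. For the classical strong oracle, the average-case exponent was known only to lie between $1$ and $5$, and we show that it is $2$.

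## 1 Introduction

Interactive search systems often rely on comparisons, because a person who cannot describe what she wants can still say which of two suggestions is nearer to it. She may be unable to decide, however, when the suggestions are about equally good. Kazemi et al. (2018) modelled this by a *weak oracle*, which must answer only when one distance is at least $\alpha$ times the other.

Their algorithm WORCS-I locates a target in a number of queries linear in the entropy $H(\mu)$ of the demand. The coefficient is a polynomial in the doubling constant $c$, and their analysis gives it degree $2\lceil\log_2(\alpha+1)\rceil+14$, which is $18$ at $\alpha=2$. Since $c$ is exponential in the intrinsic dimension, this degree dominates the bound. The known lower bound is only linear in $c$. The following example shows that more is needed.

**Example 1.** A catalogue has one popular item of weight $b$ and $b^2$ niche items of weight $1$. Each niche item is at distance $1$ from the popular item and at distance $2$ from the other niche items. Balls around a niche item weigh $1$, $b+1$ or $b^2+b$, and the doubling constant is $b+1$. Yet every comparison receives the same answer from all but at most two niche targets. A search therefore takes $\Omega(c^2)$ queries, even if the user always answers.

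**Contributions.** Let

$$
\kappa(\alpha)=\begin{cases}2,&1\le\alpha\le3,\\ \lim_{n\to\infty}\frac1n\log_2\phi^n(1),&3\le\alpha\le7/2,\\ \max\{3,\lceil\log_2\alpha\rceil\},&\alpha\ge7/2.\end{cases}
$$

Here $\phi^n$ is the $n$-th iterate of the map on $(0,\infty)$ determined by $\phi(a)=\alpha+a$ for $a\in(1/2,1]$ and $\phi(2a)=2\phi(a)$.

- We give a deterministic polynomial-time algorithm that finds each target $t$ with $\tilde O(c^{\kappa}\log(1/\mu(t)))$ queries, hence $\tilde O(c^\kappa H(\mu))$ on average (Theorem 1). No logarithmic factor is hidden when $\alpha<2$ or $\alpha\ge7/2$.
- We show that the exponent in the per-target bound is optimal for all $\alpha$, and that the exponent in the average bound is optimal for all $\alpha\notin(3,4]$ (Theorem 2). For $\alpha\in(3,4]$ we only place the average-case exponent in $[2,\kappa(\alpha)]$.
- We show that WORCS-II, the algorithm of Kazemi et al. for partial distance information, does not need the strong doubling assumption under which it was analyzed (Theorem 3).

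Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the results and their proofs. Section 5 lists the remaining gaps.

## 2 Related Work

Search through comparisons goes back to Goyal et al. (2008). For the strong oracle and a heterogeneous demand, Karbasi et al. (2011) proved an upper bound of $O(c^3H(\mu)\max_t\log(1/\mu(t)))$ and a lower bound in which $c$ has exponent one. They later obtained $O(c^6(1+H(\mu)))$ from rank information (2012a) and $O(c^5H(\mu))$ from the full metric (2012b). Kazemi et al. (2018) introduced the weak oracle. To our knowledge, these are the best previous bounds in terms of $c$ and $H(\mu)$.

Related oracles have been used for nearest neighbor search and clustering in an unknown metric (Haghiri et al., 2017; Addanki et al., 2021; Raychaudhury et al., 2026). In those problems, queries must also uncover the geometry of the database.

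Three of our tools come from elsewhere. Bounding query complexity through queries that split every well-spread distribution is standard in active learning (Dasgupta, 2005). Lemma 2 is the existence of stable lotteries in committee selection, due to Cheng et al. (2020). The test in Lemma 5 uses the set cover view of navigable graphs (Diwan et al., 2024; Conway et al., 2025; Khanna et al., 2025). Our lower bounds nest copies of a base space, following the hierarchical example of Karbasi et al. (2011).

## 3 Definitions and Preliminaries

The database is a finite metric space $(\mathcal M,d)$. The demand $\mu$ is a probability distribution on it, with entropy $H(\mu)=\sum_t\mu(t)\log(1/\mu(t))$. We discard objects of zero demand. Closed and open balls are written $B_x(r)$ and $B^\circ_x(r)$. An $r$-net of a set is a maximal subset with pairwise distances above $r$, so every point of the set is within $r$ of the net. We write $\log$ for $\log_2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$.

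**Doubling Measures.** We fix $c\ge2$ such that $\mu(B_x(2r))\le c\,\mu(B_x(r))$ for all $x$ and $r$. Taking limits gives the same inequality for open balls.

**Weak Comparison Oracle.** A query is a pair $(x,y)$ of distinct objects. An $\alpha$-weak oracle with target $t$ may always name the object closer to $t$, with ties going to $x$. It may instead answer "?" if each of $d(x,t)$ and $d(y,t)$ is less than $\alpha$ times the other. We call these answers *admissible*. The choice among them may be adversarial and adaptive. The case $\alpha=1$ is the strong oracle. Put

$$
\mathrm{Vor}(x,y)=\{z:\alpha d(x,z)\le d(y,z)\},\qquad \mathrm{Cl}(y,x)=\{z:d(y,z)<d(x,z)\}.
$$

For $\alpha>1$, the answer $x$ shows that $t\notin\mathrm{Cl}(y,x)$, and any other answer shows that $t\notin\mathrm{Vor}(x,y)$.

**Definition 1.** A query $(x,y)$ is a *$p$-split* of a distribution $\nu$ if $\nu(\mathrm{Vor}(x,y))\ge p$ and $\nu(\mathrm{Cl}(y,x))\ge p$.

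**The Exponent.** Let $\alpha\in[3,7/2]$. Write $\phi^i(1)=2^{q_i}a_i$ with $q_i\in\mathbb Z$ and $a_i\in(1/2,1]$. Then $q_0=0$, $a_0=1$, and

$$
\alpha+a_i=2^{\ell_i}a_{i+1},\qquad \ell_i=q_{i+1}-q_i\in\{2,3\}. \tag{1}
$$

The next lemma is the classical argument for the existence of a rotation number.

**Lemma 1.** *The limit defining $\kappa$ exists, and $n\kappa\le q_n\le n\kappa+1$ for all $n\ge1$.*

*Proof.* The map $\phi$ is strictly increasing and commutes with doubling. Applying $\phi^m$ to $2^{q_n-1}<\phi^n(1)\le2^{q_n}$ gives $q_n+q_m-1\le q_{n+m}\le q_n+q_m$. Now apply Fekete's lemma to the subadditive sequence $q_n$ and the superadditive sequence $q_n-1$. ∎

At $\alpha=3$ every $\ell_i$ is $2$, and at $\alpha=7/2$ every $\ell_i$ is $3$, so the three parts of the definition of $\kappa$ agree. Fractional values do occur. If $31/10<\alpha\le31/9$, then $a=5\alpha/31$ satisfies $\phi^2(a)=32a$. The orbit of $1$ lies between those of $a$ and $2a$, so $\kappa=5/2$.

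## 4 Main Results

Our upper bound has the coefficient

$$
\Lambda=\begin{cases}c^{\kappa},&\alpha<2\text{ or }\alpha\ge7/2,\\ c^2\log^2c,&2\le\alpha\le3,\\ c^{\kappa}\log^4c,&3<\alpha<7/2.\end{cases}
$$

An $\alpha$-weak oracle is also $\alpha'$-weak for every $\alpha'\ge\alpha$. In Sections 4.1 and 4.2 we may therefore round $\alpha$ up, without changing $\Lambda$, and assume that

$$
\alpha=2^\kappa\ge8,\qquad\text{or}\qquad1<\alpha<2,\qquad\text{or}\qquad3\le\alpha<7/2.
$$

We set $\varepsilon=\frac1{16(\alpha+1)}$ and $\delta=\frac{\varepsilon}{\alpha+2}$.

### 4.1 Existence of Informative Queries

The demand conditioned on a version space need not be doubling. We show that it nevertheless has a good split, unless a very small ball carries noticeable mass. The two objects of the split may lie outside the version space. We find them through the following result.

**Lemma 2** (Cheng et al., 2020). *For every distribution $\nu$ on $\mathcal M$ and integer $k\ge1$, there is a random nonempty set $X\subseteq\mathcal M$ of size at most $k$ such that, for $z\sim\nu$ independent of $X$,*

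$$
\Pr[d(z,u)<d(z,X)]\le1/k\qquad\text{for all }u\in\mathcal M.
$$

*Proof.* By the minimax theorem, it suffices to respond to a known distribution of $u$. Let $X$ consist of $k$ independent samples from that distribution. By symmetry, $u$ is strictly the closest to $z$ of the $k+1$ samples with probability at most $1/(k+1)$. ∎

We call $\omega=(X,z)$ a *sample*. Its *hub* $x$ is the point of $X$ nearest to $z$, with ties broken by a fixed order, and its *radius* is $e=d(x,z)$. For fixed $X$, the points with a given hub form a *cell*. Multiplying the inequality of Lemma 2 by $\mu(u)$ and summing over $u\in U$ gives

$$
\mathbb E\big[\mu(B_z^\circ(e)\cap U)\big]\le\mu(U)/k\qquad\text{for every }U\subseteq\mathcal M. \tag{2}
$$

Primes refer to a second, independent sample $\omega'=(X',z')$. Let $\theta=\alpha+1$ if $\alpha<2$, and $\theta=\alpha$ if $\alpha\ge3$. The two samples are *distant* if $d(z,z')>\theta\max\{e,e'\}$.

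**Lemma 3.** *If $\nu$ has no $p$-split, the samples are distant with probability at most $2kp$.*

*Proof.* Fix $X,X'$ and cells $C,C'$ with hubs $x,x'$. Let $T$ be the set of $z'\in C'$ whose distant partners in $C$ have $\nu$-mass at least $p$. We claim that $\nu(T)<p$. Suppose not.

If $\theta=\alpha+1$, every distant pair satisfies $d(z,x')>\alpha e$ and $d(z',x)>\alpha e'$. Hence $(x,x')$ is a $p$-split.

If $\theta=\alpha\ge3$, let $y$ be a point of $T$ nearest to $x'$. The distant partners of $y$ lie in $\mathrm{Vor}(x,y)$. Each $z'\in T$ has a distant partner $z$, so

$$
d(z',x)\ge d(z',z)-e>2e'\ge d(z',x')+d(x',y)\ge d(z',y).
$$

Thus $T\subseteq\mathrm{Cl}(y,x)$, and $(x,y)$ is a $p$-split. This proves the claim.

It follows that the distant pairs in $C\times C'$ have product mass at most $p\nu(C)+p\nu(C')$. Summing over all pairs of cells gives at most $2kp$. ∎

**Lemma 4.** *There is $p=p(\alpha,c)=\Omega(1/\Lambda)$ with the following property. If the support of $\nu$ has diameter at most $\Delta$, and $\nu(B_o(\delta\Delta))<p$ for every $o$ in the support, then $\nu$ has a $p$-split.*

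*Proof.* In each of three cases we specify a number $J$ depending only on $\alpha$ and $c$. We then take

$$
k=\lceil65Jc^\kappa\rceil,\qquad p=\frac1{32Jk}.
$$

Call a sample *regular* if $\nu(B_x(e))\ge p$ and $e\le\Delta$. Within one cell, the points violating the first condition lie in a single ball of mass less than $p$. The second condition fails with probability at most $1/k$, by Lemma 2 with $u$ in the support of $\nu$. So a sample is regular with probability at least $1-kp-1/k\ge1/2$. Since $B_x(e)\subseteq B_z(2e)$, a regular sample has

$$
\delta\Delta/2<e\le\Delta. \tag{3}
$$

We will divide the regular samples into at most $J$ classes. Two samples are *matched* if they are regular and belong to the same class. By Cauchy–Schwarz, this has probability at least $1/(4J)$. Write $m=\mu(B_z^\circ(e))$.

**(a) The case $\alpha=2^\kappa\ge8$.** Classify by $\lfloor\log_{7/6}e\rfloor$, so that $J=O(1)$ by (3). When $\omega'$ is regular, draw $y$ from $\mu$ conditioned on $B^\circ_{z'}(e')$. Otherwise put $y=z'$.

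By symmetry, the samples are matched and $m'\ge m$ with probability at least $1/(8J)$. For fixed regular $\omega$, inequality (2) applied to $\omega'$ gives

$$
\Pr[\omega'\text{ regular},\ m'\ge m,\ d(y,z)<\alpha e]\le\frac{\mu(B_z^\circ(\alpha e))}{km}\le\frac{c^\kappa}{k}\le\frac1{16J}.
$$

Hence the event that the samples are matched and $d(y,z)\ge\alpha e$ has probability at least $1/(16J)=2kp$. The point $z$ is independent of $(X,\omega',y)$. We can therefore fix $X,\omega',y$ and one cell, with hub $x$, in which the points $z$ realizing this event have mass at least $p$.

These points lie in $\mathrm{Vor}(x,y)$. Any one of them shows that $d(x,y)\ge7e\ge6e'$. Every point of $B_{x'}(e')$ is at distance less than $3e'$ from $y$, and so lies in $\mathrm{Cl}(y,x)$. That ball has $\nu$-mass at least $p$ because $\omega'$ is regular. Thus $(x,y)$ is a $p$-split.

In the other two cases, suppose that there is no $p$-split. By Lemma 3,

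$$
\Pr[\text{matched and not distant}]\ge\frac1{4J}-2kp\ge\frac1{8J}. \tag{4}
$$

**(b) The case $1<\alpha<2$.** Classify by $\lfloor\log_\eta e\rfloor$, where $\eta=4/(\alpha+2)>1$. Again $J=O(1)$. Matched samples that are not distant satisfy

$$
d(z,z')+e'\le(\alpha+2)\max\{e,e'\}\le4e,
$$

so $B^\circ_{z'}(e')\subseteq B^\circ_z(4e)$. By (4) and symmetry, there is a regular $\omega$ for which this inclusion and $m'\ge m$ hold together with probability at least $1/(16J)$ over $\omega'$. Then (2), with $U=B_z^\circ(4e)$, gives $m/(16J)\le c^2m/k$. This contradicts the choice of $k$.

**(c) The case $3\le\alpha<7/2$.** Let $n=1$ if $\alpha=3$, and $n=\lceil\log c\rceil$ otherwise. Then $c^{q_n/n}\le2c^\kappa$, because $q_1=2$ in the first case and by Lemma 1 in the second. For a regular sample, put $m_i=\mu(B_z^\circ(a_ie))$. As $a_n\le a_0$,

$$
\prod_{i=0}^{n-1}\frac{c^{\ell_i}m_{i+1}}{m_i}=c^{q_n}\frac{m_n}{m_0}\le c^{q_n}.
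$$

So some factor is at most $2c^\kappa$. For the first such index $i$, equation (1) gives

$$
\mu\big(B_z^\circ((\alpha+a_i)e)\big)\le c^{\ell_i}m_{i+1}\le2c^\kappa m_i. \tag{5}
$$

Classify the sample by the pair $(i,\lfloor\log m_i\rfloor)$. To count the classes, fix $o$ in the support of $\nu$. By (3),

$$
B_z(\delta\Delta/4)\subseteq B_z^\circ(a_ie)\subseteq B_o(2\Delta)\subseteq B_z(3\Delta).
$$

Thus $m_i$ is within a factor $c^{O(1)}$ of $\mu(B_o(2\Delta))$, and we may take $J=O(n\log c)$.

By (4) and symmetry, there is a regular $\omega$ such that, with probability at least $1/(16J)$ over $\omega'$, the samples are matched, are not distant, and have $e'\le e$. On this event $B^\circ_{z'}(a_ie')$ has $\mu$-mass at least $m_i/2$ and lies in $U=B_z^\circ((\alpha+a_i)e)$. Now (2) and (5) give $m_i/(32J)\le2c^\kappa m_i/k$, again a contradiction.

In every case $1/p=O(J^2c^\kappa)=O(\Lambda)$. ∎

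### 4.2 Full Knowledge of the Metric Space

As in the setting of WORCS-I, we know $d$, $\mu$ and $\alpha$, from which $c$ can be computed. Lemma 4 does not apply when the mass concentrates in a small ball. We handle such balls by testing whether they contain the target.

**Lemma 5.** *Let $V$ be a known set of diameter at most $\Delta$ that contains $t$. Let $o\in V$ and $g(o)=\mu(B_o(2\Delta))/\mu(B_o(\Delta/16))$. There is a procedure $\mathrm{Test}(o)$ that accepts if $d(o,t)\le\varepsilon\Delta$, rejects if $d(o,t)>\Delta/4$, and makes*

$$
O\big(\min\{c^2,\ c\,(g(o)-1)\}\log c\big)
$$

*queries.*

*Proof.* Let $Z$ be a $(\Delta/32)$-net of $V\setminus B_o(\Delta/4)$. If $Z$ is empty, accept. The balls $B_z(\Delta/64)$, $z\in Z$, are disjoint and lie in $B_o(2\Delta)\subseteq B_z(4\Delta)$, so $|Z|\le c^8$. For $z\in Z$ put

$$
D_z=B_z\big(\tfrac34d(z,o)\big)\subseteq A:=B_o(2\Delta)\setminus B_o(\Delta/16).
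$$

Each of the following two measures gives every $D_z$ mass at least $1$.

- The restriction of $\mu$ to $A$, multiplied by $c/\mu(B_o(\Delta/16))$. This works because doubling the radius of $D_z$ covers $B_o(\Delta/16)$. Its total mass is $c(g(o)-1)$.
- The measure $c^2\sum_{j=0}^{10}\mu(\,\cdot\mid B_o(2r_j))$, where $r_j=(8/7)^j\Delta/4$. Indeed, $r_j\le d(z,o)\le r_{j+1}$ for some $j\le10$, and then $D_z\subseteq B_o(2r_j)\subseteq B_z(3d(z,o))$. Its total mass is $11c^2$.

Let $\tau\ge1$ be the smaller total mass. By averaging, any subfamily of the sets $D_z$ has a point common to at least a $1/\tau$ fraction of its members. Greedy selection therefore gives a set $Y\subseteq A$, of size at most $1+\tau\ln|Z|=O(\tau\log c)$, that meets every $D_z$. Query $(o,y)$ for all $y\in Y$, and accept exactly when every answer is $o$.

If $d(o,t)\le\varepsilon\Delta$, then $d(y,t)>\Delta/16-\varepsilon\Delta=\alpha\varepsilon\Delta$ for all $y\in Y$, so the test accepts. If $d(o,t)>\Delta/4$, take $z\in Z$ within $\Delta/32$ of $t$, and $y\in Y\cap D_z$. Then

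$$
d(y,t)\le\tfrac34d(o,t)+\tfrac{7}{128}\Delta<d(o,t),
$$

so the test rejects. ∎

Algorithm 1 works in stages, each of which at least halves the diameter of the version space. A stage first guesses that the target lies in a heavy ball. If guessing takes too long, it turns to splits.

> **Algorithm 1 (GUESS-AND-SPLIT).** Set $V\gets\mathcal M$. While $|V|>1$, set $\Delta\gets\operatorname{diam}V$ and run the stage below. As soon as a call $\mathrm{Test}(o)$ accepts, set $V\gets V\cap B_o(\Delta/4)$ and end the stage.
>
> *Guessing.* Repeatedly test a point $o\in V$ maximizing $\mu(B_o(\varepsilon\Delta/2))$, and remove $B_o(\varepsilon\Delta)$ from $V$ if the test rejects. Abandon guessing, in the middle of a test if necessary, rather than spend more than $c^2\log c$ queries on it.
>
> *Splitting.* Repeat the following *epoch*.
>
> 1. Set $W\gets V$ and $L\gets\emptyset$.
> 2. While $\mu(W)>\mu(V)/c$, let $\nu=\mu(\,\cdot\mid W)$. If some $o\in W$ has $\nu(B_o(\delta\Delta))\ge p$, add $o$ to $L$ and remove $B_o(\delta\Delta)$ from $W$. Otherwise query a $p$-split $(x,y)$ of $\nu$. Remove $\mathrm{Cl}(y,x)$ from $W$ if the answer is $x$, and $\mathrm{Vor}(x,y)$ if it is not.
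> 3. While some $o,o'\in L$ have $d(o,o')>(\alpha+1)\delta\Delta$, query $(o,o')$. Delete $o'$ from $L$ if the answer is $o$, and delete $o$ otherwise.
> 4. If $L\ne\emptyset$, test one point $o\in L$. If $L=\emptyset$ or the test rejects, set $V\gets W$.

**Theorem 1.** *For every $\alpha\ge1$, every $\alpha$-weak oracle and every target $t$, Algorithm 1 finds $t$ with $O(\Lambda\log(1/\mu(t)))$ queries. In particular, it makes $O(\Lambda H(\mu))$ queries on average.*

*Proof.* We show (a) that $t$ stays in $V$, (b) that guessing is paid for by the growth of the balls around $t$, and (c) that the costs telescope.

**(a)** Accepted tests and rejected guesses keep $t$ in $V$, by Lemma 5. The splits required in step 2 exist by Lemma 4. Throughout an epoch,

$$
t\in W\cup\bigcup_{o\in L}B_o(\delta\Delta).
$$

Step 2 clearly preserves this. In step 3, a target in $B_o(\delta\Delta)$ forces the answer $o$, and a target in $B_{o'}(\delta\Delta)$ forces $o'$. So the deleted ball does not contain $t$. After step 3, all remaining balls lie within $(\alpha+2)\delta\Delta=\varepsilon\Delta$ of the tested point. A rejection therefore implies $t\in W$.

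**(b)** For a given stage, put

$$
\Gamma=\frac{\mu(B_t(3\Delta))}{\mu(B_t(\varepsilon\Delta/2))}.
$$

The guessed points are more than $\varepsilon\Delta$ apart. Their balls of radius $\varepsilon\Delta/2$ are thus disjoint. These balls lie in $B_t(3\Delta)$, and each is at least as heavy as $B_t(\varepsilon\Delta/2)$. Hence there are at most $\Gamma$ guesses, and each has $g(o)\le\Gamma$. Without the budget, guessing would end the stage within

$$
Kc\,\Gamma(\Gamma-1)\log c\le Kc\,\Gamma^2\ln\Gamma\,\log c
$$

queries, for a constant $K\ge1$.

If $\Gamma\le c^{1/4}$, this is $O(c^2\log\Gamma)$. If $\Gamma>c^{1/4}$, the budget itself is $O(c^2\log\Gamma)$. So guessing always costs $O(c^2\log\Gamma)$. Moreover, if guessing is abandoned, then $K\Gamma(\Gamma-1)>c$. This gives $\Gamma^2>1+c/K$, and so

$$
\log c=O(\log\Gamma). \tag{6}
$$

**(c)** Each iteration of step 2 multiplies $\mu(W)$ by at most $1-p$. Steps 2 and 3 thus each have at most $\lceil(\ln c)/p\rceil$ iterations. Including its test, an epoch costs $O(\Lambda\log c)$.

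An epoch that does not end its stage divides $\mu(V)$ by at least $c$. Since $\mu(V)\ge\mu(t)$, all such epochs together cost $O(\Lambda\log(1/\mu(t)))$. By (b) and (6), the rest of a stage costs $O(\Lambda\log\Gamma)$.

Finally, $\log\Gamma$ is the increase of $r\mapsto\log\mu(B_t(r))$ over the interval $(\varepsilon\Delta/2,3\Delta]$. As $\Delta$ at least halves between stages, each $r$ lies in at most $1+\log(6/\varepsilon)$ of these intervals. The total increase of the function is $\log(1/\mu(t))$. Hence $\log\Gamma$ sums to $O(\log(1/\mu(t)))$ over all stages. ∎

A split can be found by inspecting all pairs, so the algorithm runs in time polynomial in $|\mathcal M|$. The random set of Lemma 2 is used only in the analysis.

### 4.3 Lower Bounds

Here the algorithm may be randomized and may know the metric, the demand and the oracle's rule. It must always output the target.

**Theorem 2.** *Fix $\alpha\ge1$. For every sufficiently large $c$, there are instances with doubling constant at most $c$ and arbitrarily large entropy, together with an $\alpha$-weak oracle, on which every algorithm satisfies the following.*

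1. *For some target $t$, it makes $\Omega\big(c^{\kappa}\log(1/\mu(t))/\log c\big)$ queries in expectation.*
2. *If $\alpha\notin(3,4]$, it makes $\Omega\big(c^{\kappa}H(\mu)/\log c\big)$ queries in expectation for $t\sim\mu$.*

We first reduce the theorem to a single scale. In a space $(\Sigma,d_\Sigma)$ with demand $\sigma$, call a set $S$ of $N$ points of equal mass *evasive* if every query has a *common answer* that is admissible for all but at most two targets in $S$.

**Lemma 6.** *Let $S$ be evasive and $h\ge1$. There are a metric on $\Sigma^h$ and an $\alpha$-weak oracle with the following properties. The doubling constant of $\mu=\sigma^{\otimes h}$ is at most that of $\sigma$. Every algorithm makes at least $h(N-1)/4$ queries in expectation for $t$ uniform on $S^h$, and at least $\sigma(S)h(N-1)/4$ for $t\sim\mu$.*

*Proof.* Rescale so that the nonzero distances of $\Sigma$ lie in $[1,R]$. If $x$ and $y$ first differ at coordinate $j$, put $d(x,y)=(2R)^{-j}d_\Sigma(x_j,y_j)$. Every triangle is either a scaled triangle of $\Sigma$, or has two equal sides and a shorter third side. So $d$ is a metric.

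For $\frac12(2R)^{-j}\le r<(2R)^{1-j}$,

$$
B_x(r)=\{(x_1,\dots,x_{j-1})\}\times B^\Sigma_{x_j}\big((2R)^jr\big)\times\Sigma^{h-j}.
$$

If $(2R)^{-h}\le2r<1$, then $r$ and $2r$ lie in one such range. Otherwise $B_x(r)=B_x(2r)$. This proves the doubling claim.

On $\Sigma$, let the oracle give the common answer when it is admissible, and name the closer point otherwise. On $\Sigma^h$, consider a query $(x,y)$ whose objects first differ at $j$. If $t$ disagrees with their common prefix, the distances tie and the oracle answers $x$. Otherwise it copies the answer to $(x_j,y_j)$ for the target $t_j$. This is admissible: if $t_j\notin\{x_j,y_j\}$ the distances are proportional to those in $\Sigma$, and if $t_j\in\{x_j,y_j\}$ it names the closer object.

Reveal all coordinates of $t$ outside $S$. The others are independent and uniform on $S$. Consider a player who may only guess the value of the first unknown coordinate, and is told whether the guess is right. She needs at least $(N-1)/2$ wrong guesses per hidden coordinate in expectation.

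She can simulate a query with at most two wrong guesses. She checks the common prefix from left to right, stopping at the first mismatch. If there is none and $t_j$ is unknown, she tries the exceptional targets of $(x_j,y_j)$. When the algorithm outputs $t$, she finishes without further wrong guesses. So each hidden coordinate accounts for at least $(N-1)/4$ queries in expectation, which gives both bounds. ∎

*Proof of Theorem 2.* By Lemma 6, it suffices to construct a space with doubling constant at most $c$ and an evasive set of $N=\Omega(c^\kappa)$ points, in which every point has mass $c^{-O(1)}$. Then $H(\mu)$ and all values $\log(1/\mu(t))$ are $O(h\log c)$, and they grow linearly in $h$. Part 2 additionally needs $\sigma(S)\ge1/2$.

**(a) The case $\alpha\le3$.** Use Example 1 with $b=\lfloor c\rfloor-1$, and let $S$ be the set of niche items.

**(b) The case $\alpha>4$.** Let $S=\Sigma=\{1,\dots,\lfloor c\rfloor\}^\kappa$ with the uniform demand. Words that first differ at position $i$ have distance $2^{\kappa-i}$. The doubling constant is $\lfloor c\rfloor$. All nonzero distances lie in $[1,2^{\kappa-1}]$, and $2^{\kappa-1}<\alpha$. So "?" is admissible unless the target is one of the queried points.

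**(c) The case $3<\alpha\le4$.** Since $\kappa=3$ on $[7/2,4]$, we may assume $\alpha\le7/2$. For each $b=2^n$ with $n\ge1$, we build a space with doubling constant $O(b)$ and $N\ge b^\kappa/2$. Taking the largest $b$ allowed by $c$ then completes the proof.

*The growth profile.* Let $F(r)$ be proportional to $\prod_{i=0}^{n-1}2^{\lfloor\log(r/\phi^i(1))\rfloor}$, with $F(1/2)=1$. This is a nondecreasing, right-continuous step function. Its values are powers of two, and $F(2r)=bF(r)$.

The jumps of $F$ are the numbers $2^ja_i$ with $j\in\mathbb Z$ and $0\le i<n$. By (1), and since $4a_0=4$, they lie in $\bigcup_j2^j(7/2,\alpha+1]$. So $F$ is constant on $[(\alpha+1)/2,7/2]\supseteq[9/4,7/2]$. Call its value there $N$. Then $b^2\le N\le b^3$, and $F=N/b$ on $[9/8,7/4]$.

Since $\phi$ is strictly increasing and commutes with doubling,

$$
\lfloor\log(r/\phi^i(1))\rfloor=\lfloor\log(\phi(r)/\phi^{i+1}(1))\rfloor .
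$$

Writing $u=\log\phi(r)$ and cancelling common factors, we get

$$
F(\phi(r))/F(r)=2^{\lfloor u\rfloor-\lfloor u-\log\phi^n(1)\rfloor}\in\{2^{q_n-1},2^{q_n}\}.
$$

At $r=1/2$ this ratio equals $N$. Together with Lemma 1, this gives

$$
N\ge b^\kappa/2,\qquad NF(a)\le2F(\alpha+a)\quad\text{for }a\in(1/2,1]. \tag{7}
$$

*The points.* Let $w(r)$ be the size of the jump of $F$ at $r$. The set $S$ consists of $N$ *leaves* of weight $1$, divided into $b$ equal groups. We add the following points.

- For each leaf $s$ and each jump $a\in(1/2,1]$, a *satellite* $(s,a)$ of weight $w(a)\ge1$. The satellites of one leaf weigh $b-1$ in total, and belong to its group.
- For each group $G$ and each jump $r\in(1,9/8]$, a *near hub* $(G,r)$ of weight $w(r)\ge b$. The near hubs of a group, if there are any, weigh between $N/(2b)$ and $N/b$ in total.
- For each jump $r\in(7/4,9/4]$, a *far hub* $(*,r)$ of weight $w(r)\ge N/b$. These weigh between $N/2$ and $N$ in total.
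- For each group $G$, an *anchor* $u_G$ of weight $N/b$, and one further point $u_*$ of weight $N$.

The demand $\sigma$ is proportional to weight. The satellites of one group weigh between $N/2$ and $N$, and all non-satellites together weigh at most $5N$. The total weight is $O(Nb)$, so every point has mass $\Omega(b^{-4})$.

*The metric.* Take shortest-path distances in the graph with the following edges.

- A leaf is joined to every other leaf, and to every anchor, with length $\alpha$.
- A leaf $s$ is joined to $(s,a)$ with length $a$, and to $(*,r)$ with length $r$. It is joined to $(G,r)$ with length $r$ if $s\in G$, and with length $5/2$ otherwise.
- Points $(v,r)$ and $(v,r')$ with the same first entry are joined with length $|r-r'|$. The points with a given first entry form a *ray*, whose diameter is less than $1/2$.
- A satellite is joined to the anchor of its group with length $1$, and to $u_*$ with length $2$. A near hub is joined to $u_*$ with length $3/2$.

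Fix a leaf $s$, and let $a_*$ be the least jump in $(1/2,1]$. Define a function $f$ by $f(*,r)=r$, $f(u_*)=5/2$, and the following table.

| Point | $s$ or its satellite | rest of the group of $s$ | other groups |
|---|---|---|---|
| leaf | $0$ | $2$ | $\alpha$ |
| satellite $(\cdot,a)$ | $a$ | $2+a_*$ | $\alpha+a$ |
| near hub $(\cdot,r)$ | – | $r$ | $5/2$ |
| anchor | – | $1+a_*$ | $\alpha$ |

Along every edge, $f$ changes by at most the length of the edge. The cases that use $\alpha\le7/2$ are:

- $\alpha-r\le5/2$ and $\alpha-5/2\le r$, between a leaf and a near hub;
- $\alpha-r\le r$, between a leaf and a far hub;
- $\alpha+a-5/2\le2$, between a satellite and $u_*$.

The other cases are immediate from the table. Hence $d_\Sigma(s,\cdot)\ge f$.

*The set $S$ is evasive.* Let $x$ be neither $s$ nor one of its satellites. The function $f$ and paths of at most two edges give

$$
d_\Sigma(s,x)\in\begin{cases}(1,\ 5/2],&x\text{ a near hub},\\ (5/2,\ \alpha+1],&x\text{ a satellite},\\ (3/2,\ \alpha],&\text{otherwise}.\end{cases}
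$$

For a given query, these bounds apply to both objects for all but at most two leaves $s$. If a near hub is compared with a satellite, the hub is strictly closer and is the common answer. In every other query, both distances lie in $(1,\alpha]$ or both lie in $(3/2,\alpha+1]$. Their ratio is then less than $\alpha$, and "?" is the common answer.

*Doubling at a leaf $s$.* The leaf itself, its satellites, the near hubs of its group and the far hubs give $B_s(\rho)$ weight at least $\min\{F(\rho),N\}$. For $\rho\ge1/2$, their contribution is also at most $F(\rho)$. We bound the other contributions using $f$.

- The anchor and the other leaves of its group weigh at most $2N/b=2F(3/2)$, and appear only for $\rho\ge3/2$.
- The satellites of other groups contribute at most $2F(\rho)$, by (7).
- All remaining points weigh $O(N)=O(F(5/2))$, and appear only for $\rho\ge5/2$.

So $B_s(\rho)$ weighs $O(\min\{F(\rho),Nb\})$ for $\rho\ge1/2$, and is a singleton for smaller $\rho$. As $F(\rho)=bF(\rho/2)$, the doubling ratio is $O(b)$.

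*Doubling at the other points.* Let $y$ be a satellite outside a group $G$. Every path to $y$ from a satellite or near hub of $G$ passes through a leaf or through $u_*$. For a path through a leaf, use that leaf's function $f$. For a path through $u_*$, note that $u_*$ is at distance $2$ from satellites and $3/2$ from near hubs. In both cases the path has length at least $4$ from a satellite and at least $3$ from a near hub. The triangle inequality then gives $d_\Sigma(u_G,y)\ge3$.

A ball containing satellites of at most one group weighs at most $6N$. Also, a ball of radius less than $2$ around a satellite contains only its ray, its leaf, and the anchor and near hubs of its group. Below radius $1$ it contains only points of the ray and the leaf. A ball of radius less than $1$ around a hub stays in its ray. These facts give the following bounds.

| Center $v$ | Radius | Weight of $B_v(\rho)$, at most | Weight of $B_v(\rho/2)$, at least |
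|---|---|---|---|
| satellite | $\rho<1$ | $b$ | $1$ |
| satellite | $1\le\rho<2$ | $b+2N/b\le3b^2$ | $b-1$ (its ray) |
| satellite | $2\le\rho<4$ | $6N$ | $N/b$ (its anchor) |
| near hub | $\rho<1$ | $N/b\le b^2$ | $b$ |
| near hub | $1\le\rho<3$ | $6N$ | $N/(2b)$ (its ray) |
| anchor | $\rho<2$ | $6N$ | $N/b$ |
| far hub | $\rho<1$ | $N$ | $N/b$ |

In every case not listed, $B_v(\rho/2)$ contains $u_*$, or all satellites of a group, or all far hubs. It then weighs at least $N/2$, against a total of $O(Nb)$. Thus the doubling constant is $O(b)$. ∎

### 4.4 Partial Knowledge of the Metric Space

Algorithm 1 uses numerical distances and the demand. WORCS-II (Kazemi et al., 2018) needs neither. It repeatedly queries two objects $x,y$ of the version space $V$ with $d(x,y)\ge\beta\operatorname{diam}V$. It removes $\mathrm{Vor}(x,y)$ unless the answer is $x$, and removes $\mathrm{Vor}(y,x)$ unless the answer is $y$.

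Its known guarantee is $O(c_{\rm strong}^{\,l_0}(1+H(\mu)))$ with $l_0=\lceil\log((\alpha+1)/\beta)\rceil$. Here $c_{\rm strong}$ is the largest doubling constant of a restriction of $\mu$ to a subset. Two-point subsets show that $c_{\rm strong}>\max\mu/\min\mu$, so it can be unbounded while $c$ is fixed. We replace $c_{\rm strong}$ by $c$, at the price of adding at most two to the exponent.

**Theorem 3.** *Let $\alpha>1$ and $l=\lceil\log(1+2(\alpha+1)/\beta)\rceil$. WORCS-II finds every target $t$ with at most $c^{\,l}\ln(1/\mu(t))$ queries.*

*Proof.* Suppose it makes $Q$ queries. Let $\Delta_i$ be the diameter of the version space before query $i$, and let $\rho_i=\beta\Delta_i/(\alpha+1)$. As Kazemi et al. observed, the triangle inequality gives $B_x(d(x,y)/(\alpha+1))\subseteq\mathrm{Vor}(x,y)$. So query $i$ removes $B_{x_i}(\rho_i)$ for one of its two objects $x_i$.

The target and all later points $x_j$ lie outside this ball, and the $\rho_i$ are nonincreasing. Hence the balls $D_i=B_{x_i}(\rho_i/2)$, taken in $\mathcal M$, are pairwise disjoint and avoid $t$. Put $U_i=\{t\}\cup\bigcup_{j\ge i}D_j$. Then

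$$
U_i\subseteq B_{x_i}(\Delta_i+\rho_i/2)\subseteq B_{x_i}(2^l\rho_i/2),
$$

so $\mu(D_i)\ge c^{-l}\mu(U_i)$. Therefore $\mu(t)=\mu(U_{Q+1})\le(1-c^{-l})^Q$. ∎

Kazemi et al. obtain $\beta=1/(2\alpha)$ from weak rank information alone, which gives $l=\lceil2\log(2\alpha+1)\rceil$. Table 1 collects the bounds.

**Table 1.** Exponent of $c$ in the coefficient of $H(\mu)$, ignoring logarithmic factors.

| Oracle and information | Previous upper bound | New upper bound | New lower bound |
|---|---|---|---|
| strong, distances | $5$ | $2$ | $2$ |
| $1<\alpha\le3$, distances | $18$ | $2$ | $2$ |
| $3<\alpha\le4$, distances | $20$ | $\kappa(\alpha)\le3$ | $2$ on average, $\kappa(\alpha)$ per target |
| $\alpha>4$, distances | $2\lceil\log(\alpha+1)\rceil+14$ | $\lceil\log\alpha\rceil$ | $\lceil\log\alpha\rceil$ |
| $\alpha>1$, weak ranks | needs $c_{\rm strong}$ | $\lceil2\log(2\alpha+1)\rceil$ | as above |

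## 5 Conclusion

For every weak oracle, we determined the optimal power of the doubling constant in a guarantee proportional to $\log(1/\mu(t))$. Outside $3<\alpha\le4$, the same power is optimal for the average cost.

Three questions remain. Our upper and lower bounds differ by a factor $\log c$ for $\alpha<2$ and $\alpha\ge7/2$, and by at most $\log^5c$ in between. For $3<\alpha\le4$, our hard targets carry only a small part of the demand, so the average-case exponent may be smaller than $\kappa(\alpha)$. Finally, we do not know whether weak rank information suffices to attain $\kappa(\alpha)$.
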